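# Super-Stable and Strongly Stable Matchings with Ties and Matroid Constraints in Subquadratically Many Rank Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stable matchings with ties in which each side of the market is constrained by an arbitrary matroid. Kamiyama showed that super-stable and strongly stable solutions can be found in polynomial time when one side follows a master list, and later removed this assumption. We show that, given rank oracles, the general problem can be solved within the best known query bound for a single unweighted matroid intersection problem. Let $m$ be the number of elements and $r$ the maximum size of a common independent set. For arbitrary weak orders on both sides, our deterministic algorithm finds a strongly stable solution, or reports that none exists, with $O(m\sqrt r\log m)$ rank queries. The same bound holds for non-uniform stability. For super-stability the algorithm uses $O(m\log m)$ rank queries, which is optimal among deterministic algorithms up to the logarithmic factor. With independence oracles only, $O(m^2+mr\log r)$ queries suffice for all three problems.

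## KEYWORDS

Stable matching; Matroid; Tie; Query complexity

## 1 INTRODUCTION

In the two-sided market of Gale and Shapley [9], agents rank their possible partners, and a matching is stable if no pair of agents wants to deviate from it. When the rankings are strict, deferred acceptance always produces a stable matching.

With ties, one must decide whether an indifferent agent joins a deviation. Irving [10] studied the three resulting notions. A pair blocks in the sense of *weak stability* if both members gain, in the sense of *strong stability* if one gains and the other does not lose, and in the sense of *super-stability* if neither loses. An instance may have no strongly stable or super-stable matching, so the algorithmic task is to find one or to show that there is none. This was done for one-to-one markets in [10] and for many-to-one markets in [11, 12]. Kavitha, Mehlhorn, Michail, and Paluch [17] then gave faster algorithms for strong stability.

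Fleiner [7] extended stable matchings with strict preferences to matroids. Kamiyama [13] treated many-to-many markets with ties and matroid constraints in which the hospitals follow a master list. He gave polynomial-time algorithms for super-stability and strong stability, the latter with a bound of $O(m^{3.5})$ independence queries for $m$ edges, and asked about general preferences. He subsequently obtained polynomial-time algorithms without a master list for super-stability [14] and for many-to-one strong stability [15]. The closest work to ours is his recent polynomial-time algorithm [16] for two arbitrary matroids and *non-uniform stability*, which contains both notions.

A master list splits the problem into matroid intersection problems on disjoint sets. Without one, the intersection problem changes whenever elements are discarded, and the same element may take part in many such problems. Solving each from scratch multiplies the cost of matroid intersection by the number of rounds. To our knowledge, no subquadratic query bound was known for strong stability under matroid constraints and general preferences.

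We remove this overhead in the rank oracle model. For two arbitrary matroids and two arbitrary weak orders, we prove the following deterministic bounds (Theorems 5.5 and 6.3), where $r$ is the maximum size of a common independent set.

| Stability | Rank queries | Independence queries |
|---|---|---|
| super | $O(m\log m)$ | $O(\min\{m^2,\ mr\log m\})$ |
| strong, non-uniform | $O(m\sqrt r\log m)$ | $O(\min\{m^2+mr\log r,\ mr^{3/2}\log m\})$ |

If all elements are tied, then the strongly stable sets are the common bases. The best rank-query bound that we know even for this case is the $O(m\sqrt r\log m)$ bound of Chakrabarty, Lee, Sidford, Singla, and Wong [4]. In the independence oracle model, we lower the bound $O(m^{3.5})$ of [13] to $O(m^2\log m)$ while dropping the master list. In this model we do not match the fastest matroid intersection algorithms [1], which could also be used inside [13] when a master list is present.

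Like [10, 15, 16], our algorithm discards overdemanded sets, and as in [16] the elements subject to super-stability get priority within a tie. The new point is that one pair of bases and one system of labels are kept for the whole execution, and the labels never need to exceed $O(\sqrt r)$. The labels are those of matroid push-relabel algorithms (see Frank and Miklós [8]). The idea of bounding them across a sequence of searches comes from the online bipartite matching algorithm of Bosek, Leniowski, Sankowski, and Zych [2]. We prove such a bound for two arbitrary matroids whose relevant minors both change over time. (For recourse bounds in online intersection with a partition matroid, see [3].) We find exchanges by the binary search of [4, 18].

## 2 PRELIMINARIES

We write $X+x$ and $X-x$ for $X\cup\{x\}$ and $X\setminus\{x\}$, and $[n]$ for $\{1,\dots,n\}$. For basic matroid theory we refer to Oxley [19].

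An instance consists of two loopless matroids $\mathbf M_1,\mathbf M_2$ on a set $E$ with $|E|\ge2$, two complete and transitive relations $\succsim_1,\succsim_2$ on $E$, and a partition of $E$ into possibly empty sets $E_{\rm sup}$ and $E_{\rm str}$. The strict part of $\succsim_i$ is $\succ_i$. A *rank query* returns the rank of a set in one of the matroids. An *independence query* only tells whether the set is independent.

Let $I$ be a common independent set and let $e\in E\setminus I$. Side $i$ *weakly prefers* (resp., *strongly prefers*) $e$ on $I$ if one of the following holds.

- $I+e$ is independent in $\mathbf M_i$.
- $I+e-f$ is independent in $\mathbf M_i$ for some $f\in I$ with $e\succsim_i f$ (resp., $e\succ_i f$).

An element of $E_{\rm sup}\setminus I$ *blocks* $I$ if both sides weakly prefer it. An element of $E_{\rm str}\setminus I$ *blocks* $I$ if both sides weakly prefer it and at least one strongly prefers it. If no element blocks $I$, then $I$ is *non-uniformly stable* [16], or simply *stable*. Super-stability is the case $E=E_{\rm sup}$, and strong stability is the case $E=E_{\rm str}$. Our problem is to find a stable set or to report that there is none.

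### 2.1 Notation

Let $m:=|E|$ and $p:=|E_{\rm str}|$, and let $r$ be the maximum size of a common independent set. The rank function and closure operator of $\mathbf M_i$ are $\mathrm{rk}_i$ and $\mathrm{cl}_i$.

Number the ties of $\succsim_1$ by $1,2,\dots$ from best to worst, and those of $\succsim_2$ from worst to best. Let $a(e)$ and $b(e)$ be the respective numbers of the ties containing $e$. Thus,
$$e\succ_1 f\iff a(e)<a(f),\qquad e\succ_2 f\iff b(e)>b(f).$$

A maximal common independent set $J$ can be found with $O(m)$ queries, and $r/2\le |J|\le r$. Put $R:=2|J|+1$, so that $r+1\le R\le 2r+1$. Stability only involves sets of size at most $r+1$. We may therefore truncate the matroids and assume that **both have rank at most $R$**.

### 2.2 Example

In [13], $E$ is the edge set of a bipartite graph of residents and hospitals. Each resident has a matroid and a weak order on her edges. The hospitals share a matroid on $E$ and a master list of the residents.

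Let $\mathbf M_1$ be the direct sum of the residents' matroids, and obtain $\succsim_1$ by concatenating their lists. Let $\mathbf M_2$ be the hospitals' matroid, and let $\succsim_2$ compare edges by their residents. Every circuit of $\mathbf M_1$ belongs to one resident, so our notions of stability agree with those of [13]. In our model, $\succsim_2$ may also be any other weak order.

## 3 MATROIDS

Let $\mathbf M$ be a matroid on $E$ with rank function $\mathrm{rk}$ and closure operator $\mathrm{cl}$, and let $B$ be a base. The *support* $S(w)$ of $w\in E$ with respect to $B$ is $\{w\}$ if $w\in B$. Otherwise it is the fundamental circuit of $w$ with $w$ removed. The dual $\mathbf M^*$ has the base $E\setminus B$, and we denote supports with respect to this base by $S^*$.

**Lemma 3.1** (Standard; see [19]).

1. *For $T\subseteq B$, we have $w\in\mathrm{cl}(T)$ if and only if $S(w)\subseteq T$.*
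2. *For $x\in B$ and $w\notin B$, we have $x\in S(w)$ if and only if $w\in S^*(x)$, if and only if $B-x+w$ is a base.*
3. *The rank of $X$ in $\mathbf M^*$ is $|X|+\mathrm{rk}(E\setminus X)-\mathrm{rk}(E)$.*
4. *If $J$ is independent, $A\subseteq J$, and $T\subseteq\mathrm{cl}(J\setminus A)$, then $\mathrm{rk}(T\cup A)=\mathrm{rk}(T)+|A|$.*

For $v\notin B$ and $u\in S(v)$, the *pivot* $(u,v)$ replaces $B$ by $B':=B-u+v$. Let $S'$ denote supports with respect to $B'$.

**Lemma 3.2.** *If $S(w)\ne S'(w)$, then $u\in S(w)$, $v\in S'(w)$, and the symmetric difference of $S(w)$ and $S'(w)$ is contained in $S(v)+v$.*

*Proof.* If $u\notin S(w)$, then $S(w)\subseteq B\cap B'$, and Lemma 3.1(1) gives $S'(w)=S(w)$. In any case, $C:=S(v)+v$ is a circuit containing $u$. Hence the subset $(S(w)\cup C)-u$ of $B'$ spans $w$, and $S'(w)\subseteq S(w)\cup C$. The remaining assertions follow from the reverse pivot $(v,u)$, which has the same circuit. ∎

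We use two kinds of *exchange search*.

- **(X1)** Given $x\in B$ and a list of elements, find the first $w$ in the list with $x\in S(w)$, if there is one.
- **(X2)** Given $w\notin B$ and a list of elements of $B$, find the first member of $S(w)$ in the list, if there is one.

**Lemma 3.3** (Cf. [4, 18]). *A search (X1) takes $O(\log m)$ rank queries, and a search (X2) takes $O(\log m)$ independence queries. Either can also be done with one independence query per list element.*

*Proof.* A prefix $T$ of the list contains an answer to (X1) exactly when $\mathrm{rk}((B-x)\cup T)=|B|$. It contains an answer to (X2) exactly when $(B\setminus T)+w$ is independent. Binary search gives the first statement, and Lemma 3.1(2) gives the second. ∎

By Lemma 3.1(2), a search (X1) in $\mathbf M^*$ amounts to a search (X2) in $\mathbf M$, and vice versa.

For a common independent set $I$ and $i\in\{1,2\}$, define
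$$D_i(I):=\{e\in E\mid e\in\mathrm{cl}_i(\{f\in I\mid f\succ_i e\})\},$$
$$W_i(I):=\{e\in E\mid e\in\mathrm{cl}_i(\{f\in I\mid f\succsim_i e\})\}.$$
Then $D_i(I)\subseteq W_i(I)$ and $I\subseteq W_i(I)\setminus D_i(I)$.

**Lemma 3.4.** *A common independent set $I$ is stable if and only if every element outside $D_1(I)\cup D_2(I)$ belongs to $W_1(I)\cap W_2(I)\cap(I\cup E_{\rm str})$.*

*Proof.* Elements of $I$ satisfy the condition. Let $e\notin I$. By considering the fundamental circuit of $e$, if it exists, we see that side $i$ weakly prefers $e$ exactly when $e\notin D_i(I)$, and strongly prefers $e$ exactly when $e\notin W_i(I)$. So the condition says that $e$ does not block $I$. ∎

## 4 NON-UNIFORMLY STABLE SETS

This section presents the main procedure (Algorithm 1) and proves it correct. It uses a subroutine Augment, which is implemented in Sections 5 and 6.

Put $\mathbf N_1:=\mathbf M_1$ and $\mathbf N_2:=\mathbf M_2^*$, and let $\rho_i$ be the rank function of $\mathbf N_i$. We keep a base $B_i$ of $\mathbf N_i$ and write $S_i(w)$ for supports with respect to it. Informally, side 1 demands $B_1$ and side 2 accepts $E\setminus B_2$.

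Every element has a *state*, which determines two *keys*. Keys will never decrease.

| State of $e$ | $\kappa_1(e)$ | $\kappa_2(e)$ |
|---|---|---|
| fresh | $3a(e)-1$ | $-\infty$ |
| held | $3a(e)-1$ | $3b(e)+1$ |
| offered | $3a(e)-1$ | $3b(e)-1$ |
| active | $3a(e)$ | $3b(e)$ |
| rejected | $3a(e)+1$ | $3b(e)+1$ |
| deleted | $+\infty$ | $3b(e)+1$ |

Let $K$ be the set of active elements. On either side, these are exactly the elements whose key is a multiple of $3$. An element $e$ is *$i$-exposed* if $\{f\mid\kappa_i(f)<\kappa_i(e)\}$ does not span $e$ in $\mathbf N_i$. There are four *transitions*.

- **(T1)** A fresh, 1-exposed element of $E_{\rm sup}$ becomes held.
- **(T2)** A fresh, 1-exposed element of $E_{\rm str}$ becomes offered.
- **(T3)** An offered element becomes active.
- **(T4)** An element that is rejected, or is held and 2-exposed, becomes deleted.

We define a digraph on $K$. For distinct $u,v\in K$, there is an *$i$-arc* $u\to v$ *of key $t$* if $u\in S_i(v)$ and $\kappa_i(u)=\kappa_i(v)=t$. Its tail is in $B_i$ and its head is not. A *source* is an element of $K\cap B_1\cap B_2$, and a *sink* is an element of $K\setminus(B_1\cup B_2)$.

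Every element also has a non-negative integer *label* $\theta(e)$. Put
$$h_i(e):=(\kappa_i(e),\theta(e)),\qquad h_i^+(e):=(\kappa_i(e),\theta(e)+1),$$
and compare such pairs lexicographically. The configuration is *valid* if the following hold.

- **(V1)** Sinks and inactive elements have label $0$.
- **(V2)** $h_i(x)\le h_i^+(w)$ for all $i\in\{1,2\}$, $w\in E$, and $x\in S_i(w)$.

In a valid configuration, every arc $u\to v$ satisfies $\theta(u)\le\theta(v)+1$. Moreover, for each $t$, the elements of $B_i$ of key at most $t$ span all elements of key at most $t$. Hence $e$ is $i$-exposed if and only if $S_i(e)$ contains an element of key $\kappa_i(e)$.

Augment$(s)$ is called in a valid configuration whose only source is $s$. It may pivot and increase labels, but it must preserve states and validity. It must end in one of two ways.

- **(A1)** It *succeeds*: there is no source, and there is one sink fewer than before.
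- **(A2)** It *fails*: the bases are unchanged, and no sink is reachable from $s$.

**Algorithm 1**

1. Make every element fresh with label $0$. Choose $B_1$ greedily in non-decreasing order of $\kappa_1$. Let $B_2$ be any base of $\mathbf N_2$.
2. While a transition applies to some element $e$, do the following.
   - (a) Perform the transition. Then *update* each side $i$ on which $\kappa_i(e)$ has changed and $e\in B_i$: choose $v\in\{w\mid e\in S_i(w)\}$ with minimum $h_i(v)$, taking $v=e$ if possible, and pivot $(e,v)$ if $v\ne e$.
   - (b) If there is a source $s$, call Augment$(s)$.
   - (c) If Augment was called and failed, let $Z$ be the set of elements reachable from $s$. Make every element of $Z$ rejected, with label $0$.
3. Let $I_1$ be the set of non-deleted elements of $B_1$, and $I_2$ the set of non-fresh elements of $E\setminus B_2$. Output $I_1$ if $I_1=I_2$, and **null** otherwise.

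Each element undergoes at most three transitions, so there are at most $3m$ iterations.

**Lemma 4.1.** *Steps 1, 2(a), 2(b), and 2(c) leave a valid configuration, and there is no source between iterations. After Step 2(a), the following hold.*

- *For (T3), only $e$ can be a source or a new sink.*
- *For the other transitions, there is no new sink and at most one pivot is made. Only the element entering a base in that pivot can be a source.*

*Proof.* The initial configuration is valid and has $K=\emptyset$.

Consider side $i$ in Step 2(a). Increasing $\kappa_i(e)$ can violate (V2) only for pairs $(x,w)$ with $x=e$, and nothing is violated if $e\notin B_i$ or $v=e$. Otherwise, $e$ leaves the base. By Lemma 3.2, if $x$ enters the support of $w$, then $e\in S_i(w)$ and $x\in S_i(v)+v-e$ before the pivot. Thus $h_i(x)\le h_i^+(v)\le h_i^+(w)$, and (V2) holds.

Only $e$ can leave a base in Step 2(a), and $\theta(e)=0$. This gives (V1) and the statements about sinks. A transition other than (T3) changes one key, so it causes at most one pivot. In (T3), each key of $e$ rises from $t-1$ to some multiple $t$ of $3$. If $v\ne e$, then $h_i(v)<(t,0)$, while $\kappa_i(v)\ge t-1$ by (V2) before the transition. So $v$ is inactive. This gives the statements about sources.

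Step 2(b) preserves validity by assumption. Step 2(c) removes the source and preserves (V1). To check (V2), let $x\in S_i(w)$. If $w\in Z$, then the new key of $x$ is at most that of $w$, with equality only if $x\in Z$, in which case both labels are $0$. If $x\in Z$ and $w\notin Z$, then the old key of $x$ is smaller than that of $w$, since no arc leaves $Z$. Hence $h_i(x)\le h_i(w)$ afterwards. ∎

From now on, $t$ ranges over $\{3,6,\dots,3m\}$. For $Y\subseteq K$, define
$$G_{i,t}:=\{e\in E\mid\kappa_i(e)\le t\},\qquad Y_{i,t}:=\{e\in Y\mid\kappa_i(e)=t\},$$
$$q_{i,t}(Y):=\rho_i(G_{i,t})-\rho_i(G_{i,t}\setminus Y_{i,t}),\qquad \sigma(Y):=|Y|-\sum_{i,t}q_{i,t}(Y).$$
We call $\sigma(Y)$ the *slack* of $Y$. It depends on the keys, but not on the bases or labels.

**Lemma 4.2.** *In a valid configuration, every $Y\subseteq K$ satisfies*
$$\sigma(Y)=\#\{\text{sinks in }Y\}-\#\{\text{sources in }Y\}+\sum_{i,t}g_{i,t},$$
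*where $g_{i,t}$ is a non-negative integer that is zero exactly when no $i$-arc of key $t$ leaves $Y$. Moreover, $g_{i,t}$ is at most the number of tails of such arcs, and at most the number of their heads.*

*In particular, if $s$ is the only source, then $\sigma(Y)\ge-1$, with equality exactly when $Y$ contains $s$, contains no sink, and has no leaving arc.*

*Proof.* Let $T:=G_{i,t}\setminus Y_{i,t}$ and $g_{i,t}:=\rho_i(T)-|B_i\cap T|$. Since $\rho_i(G_{i,t})=|B_i\cap G_{i,t}|$, we have $q_{i,t}(Y)=|B_i\cap Y_{i,t}|-g_{i,t}$. Summing gives the formula.

For $w\in T$, (V2) shows that $S_i(w)\setminus T$ consists of the tails of the $i$-arcs of key $t$ from $Y$ to $w$. Therefore $T$ is spanned by $B_i\cap T$ together with the tails of the leaving $i$-arcs of key $t$, and also by $B_i\cap T$ together with their heads. It is spanned by $B_i\cap T$ alone exactly when there is no such arc. ∎

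**Lemma 4.3.** *Let $I$ be a stable set. Throughout Algorithm 1, every element of $D_1(I)$ is fresh, and every rejected or deleted element belongs to $D_2(I)$.*

*Proof.* Both statements hold initially. Suppose that they hold at some moment. Then $I$ has no rejected or deleted element. By Lemma 3.4, every non-fresh element lies in $W_2(I)$, and every held element lies in $I\cup D_2(I)$.

Put $H_t:=E\setminus G_{2,t}$ and $I^t:=\{f\in I\mid 3b(f)>t\}$. Any $f\in H_t$ is non-fresh and has $3b(f)\ge t$. If equality holds, then $f$ is held, rejected, or deleted. It follows that
$$H_t\setminus I\subseteq\mathrm{cl}_2(I^t).\tag{1}$$
We now check the next change of state. Three cases need an argument.

*A fresh element $e$ undergoes (T1) or (T2).* Every $f\in I$ with $f\succ_1e$ has $\kappa_1(f)<\kappa_1(e)$. Since $e$ is 1-exposed, $e\notin D_1(I)$.

*A held element $e$ is deleted.* Let $t:=3b(e)$. As $e$ is 2-exposed, $\rho_2(G_{2,t}+e)>\rho_2(G_{2,t})$. By Lemma 3.1(3), this means $e\in\mathrm{cl}_2(H_t-e)$. By (1), $e\in\mathrm{cl}_2(I-e)$. Thus $e\notin I$, and so $e\in D_2(I)$.

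*A set $Z$ is rejected.* We use the keys just before Step 2(c). Put $Z':=Z\cap D_2(I)$ and $J:=I\cap Z$.

Each $y\in Z_{1,t}\setminus Z'$ lies outside $D_1(I)\cup D_2(I)$, and hence in $W_1(I)$. So $y$ is spanned in $\mathbf M_1$ by $I\cap G_{1,t}$, which is contained in $(G_{1,t}\setminus Z_{1,t})\cup J_{1,t}$. Consequently,
$$q_{1,t}(Z)-q_{1,t}(Z')=\mathrm{rk}_1(G_{1,t}\setminus Z'_{1,t})-\mathrm{rk}_1(G_{1,t}\setminus Z_{1,t})\le|J_{1,t}|.\tag{2}$$

On side 2, Lemma 3.1(3) gives, for every $Y\subseteq K$,
$$|Y_{2,t}|-q_{2,t}(Y)=\mathrm{rk}_2(H_t\cup Y_{2,t})-\mathrm{rk}_2(H_t).$$
By (1) and the definition of $Z'$, the set $H_t\cup Z'_{2,t}$ is contained in $\mathrm{cl}_2(I\setminus J_{2,t})$. Lemma 3.1(4) therefore yields
$$\bigl(|Z_{2,t}|-q_{2,t}(Z)\bigr)-\bigl(|Z'_{2,t}|-q_{2,t}(Z')\bigr)\ge|J_{2,t}|.\tag{3}$$

Subtracting (2) from (3) and summing over $t$, we obtain $\sigma(Z')\le\sigma(Z)$. By (A2) and Lemma 4.2, $\sigma(Z)=-1$. The same lemma now shows that $Z'$ contains $s$ and has no leaving arc. Hence $Z'=Z$. ∎

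**Lemma 4.4.** *If Algorithm 1 outputs a set, then this set is stable. If it outputs* **null**, *then no stable set exists.*

*Proof.* In Step 3, no element is offered or rejected. Every element of $B_i$ is $i$-exposed, so no fresh element is in $B_1$ and no held element is in $B_2$. As there is no source, $I_1\subseteq I_2$.

By (V2), $I_1$ spans all non-deleted elements in $\mathbf M_1$. For $e\in B_2$, let $F(e):=\{f\notin B_2\mid e\in S_2(f)\}$. Lemma 3.1(2) gives $e\in\mathrm{cl}_2(F(e))$, and (V2) gives $\kappa_2(f)\ge\kappa_2(e)$ for all $f\in F(e)$. In particular, $F(e)\subseteq I_2$ if $e$ is not fresh.

Suppose that $I_1=I_2=:I$, and let $e\notin I$. All held elements lie in $I_2$, so there are three cases.

- If $e$ is fresh, then it is not 1-exposed. Every element of $S_1(e)$ has key less than $3a(e)-1$, and so $e\in D_1(I)$.
- If $e$ is active, then $e\in E_{\rm str}\cap B_2$. The sets $S_1(e)$ and $F(e)$ show that $e\in W_1(I)\cap W_2(I)$.
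- If $e$ is deleted, then $e\in B_2$. An element $f\in F(e)\subseteq I$ with $\kappa_2(f)=3b(e)+1$ would be held and 2-exposed, which is impossible. Hence $b(f)>b(e)$ for all $f\in F(e)$, and $e\in D_2(I)$.

So $I$ is stable by Lemma 3.4.

Conversely, suppose that a stable set $I^*$ exists. By Lemmas 4.3 and 3.4, it has no deleted element, and it spans every non-fresh element in $\mathbf M_2$. Therefore $|I_2|\le|I^*|\le|I_1|$, which forces $I_1=I_2$. ∎

**Lemma 4.5.** *Algorithm 1 calls Augment at most $2p$ times. Outside these calls, it needs $O(m)$ independence queries and $O(m)$ searches (X1) in $\mathbf N_1$ and $\mathbf N_2$.*

*Proof.* At most $p$ sinks are ever created, and each successful call removes one. Each failed call leads to the rejection of at least one element of $E_{\rm str}$. This bounds the number of calls.

Step 1 takes $O(m)$ independence queries, and each update takes one search. A set $Z$ is found with $O(|Z|)$ searches, by repeatedly asking for an out-neighbor that has not been reached yet. The sets $Z$ are pairwise disjoint.

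To recognize applicable transitions, we mark the fresh 1-exposed elements and the held 2-exposed elements. A mark is erased when the state changes. Until then it stays correct, because other keys only increase.

To *scan* $x\in B_i$, we mark every unmarked $w$ such that $x\in S_i(w)$, $\kappa_i(w)=\kappa_i(x)$, and $w$ is fresh (if $i=1$) or held (if $i=2$). This takes one search, plus one for each new mark. We scan all of $B_1$ after Step 1, the element $v$ after each update, and $Z\cap B_i$ on each side $i$ after Step 2(c). The total is $O(m)$ searches.

We show that no mark is missed. Exposure depends only on the keys, so only Steps 2(a) and 2(c) matter. Use primes for values after such a step, and drop the index $i$. Suppose that $w$ should be marked after the step but is not covered by its scans. Choose $x\in S'(w)$ with $\kappa'(x)=\kappa'(w)$. Then $x$ was not scanned, so its key did not change.

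If $x\notin S(w)$, then a pivot $(e,v)$ took place, and Lemma 3.2 gives $v\in S'(w)$ and $x\in S(v)$. Then $\kappa'(w)=\kappa(x)\le\kappa(v)\le\kappa'(w)$, so the scan of $v$ covers $w$, a contradiction. Hence $x\in S(w)$, and
$$\kappa(w)\ge\kappa(x)=\kappa'(w)\ge\kappa(w).$$
Thus $w$ was already exposed with the same key, and hence in the same state, before the step. It is already marked. ∎

**Theorem 4.6.** *With any implementation of Augment meeting the above specification, Algorithm 1 finds a stable set or correctly reports that none exists.*

*Proof.* Combine Lemmas 4.1 and 4.4. ∎

## 5 RANK ORACLES

We now implement Augment with labels that never exceed $L=O(\sqrt r)$, where
$$\alpha:=\lceil2\sqrt R\rceil,\qquad\beta:=\lfloor2R/\alpha\rfloor,\qquad L:=\alpha+2\beta+1.$$
Algorithm 2 remembers every element that it has visited, and always works on one of lowest label. A path to a sink may be much longer than $L$. The main task is to show that the search can nevertheless stop at label $L$.

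**Algorithm 2:** Augment$(s)$

1. Let $X$ be the list containing only $s$.
2. While the last element of $X$ is not a sink, do the following.
   - (a) Let $u$ be the first element of $X$ with minimum label. If $\theta(u)=L$, report failure and return.
   - (b) If there is an arc $u\to v$ with $\theta(v)<\theta(u)$, append $v$ to $X$. Otherwise *relabel* $u$, that is, increase $\theta(u)$ by one.
3. Build a path backward from the sink to $s$. As the predecessor of each element, take the first element of $X$ that has an arc to it.
4. Pivot along the arcs of this path in order from $s$, using $B_i$ for an $i$-arc. Report success.

An appended element has a smaller label than all members of $X$, so it is new to $X$. Relabeling preserves validity. Since the first element of minimum label is chosen, the labels are always non-increasing along $X$.

**Lemma 5.1.** *In a valid configuration, let $u_0,\dots,u_\ell$ be a simple path from the only source to a sink. Assume the following for every $j\in[\ell]$.*

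- **(P1)** *There is no arc $u_k\to u_j$ with $k<j-1$.*
- **(P2)** *The labels of $u_j$ and of all its in-neighbors are at most $\theta(u_{j-1})$.*

*Then the pivots along the path can be performed in order, preserve validity, and achieve (A1). The path in Step 3 of Algorithm 2 satisfies (P1) and (P2).*

*Proof.* Suppose that the first $j-1$ pivots have been performed and have preserved (V2). Let the $j$th arc be an $i$-arc, and consider $T:=\{x\in S_i(u_j)\mid\kappa_i(x)=\kappa_i(u_j)\}$.

No earlier pivot has changed $T$. Otherwise, let $(u_k,u_{k+1})$ be the first to do so. Just before it, $u_k\in S_i(u_j)$ by Lemma 3.2, and $u_k\notin T$ by (P1). Hence $\kappa_i(u_{k+1})=\kappa_i(u_k)<\kappa_i(u_j)$. By Lemma 3.2 and (V2), this pivot changes $S_i(u_j)$ only in elements of key less than $\kappa_i(u_j)$, a contradiction.

So the pivot $(u_{j-1},u_j)$ is possible. By (P2) and (V2), every $x\in S_i(u_j)+u_j$ has $h_i(x)\le h_i(u_{j-1})$. If the pivot puts such an $x$ into the support of $w$, then $u_{j-1}\in S_i(w)$ beforehand. Thus $h_i(x)\le h_i(u_{j-1})\le h_i^+(w)$, and (V2) is preserved.

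In total, the source leaves one base, the sink enters one, and each inner element moves from one base to the other. This gives (V1) and (A1).

Now consider Step 3. The path goes forward in $X$, and the choice of predecessors gives (P1). Since labels are non-increasing along $X$, (P2) holds for $u_j$ and for its in-neighbors in $X$. Let $x\notin X$ be an in-neighbor of $u_j$, and let $u$ be the element from which $u_j$ was appended. At that time, $\theta(x)\le\theta(u_j)+1\le\theta(u)$. The label of $x$ has not changed since, and $u_{j-1}$ is not later than $u$ in $X$. Hence $\theta(x)\le\theta(u_{j-1})$ at the end. ∎

The next lemma compares slacks before and after Step 2(a). A superscript $0$ refers to the beginning of the iteration. Unmarked symbols and arcs refer to the moment just after Step 2(a).

**Lemma 5.2.** *Let $Y\subseteq K^0$.*

1. *$\sigma(Y)\le\sigma^0(Y)$.*
2. *Suppose that $X\subseteq K$ contains a source $s$ and no sink, and that every arc leaving $X$ ends in $Y$. Then $\sigma(X\cup Y)\le\sigma^0(Y)-1$.*

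*Proof.* The keys of $Y$ are unchanged, and $Y_{i,t}\subseteq G_{i,t}\subseteq G^0_{i,t}$. Submodularity gives $q_{i,t}(Y)\ge q^0_{i,t}(Y)$, which proves the first statement.

For the second, fix $i$ and $t$, and put
$$A:=B_i\cap X_{i,t},\qquad T:=G_{i,t}\setminus(X\cup Y)_{i,t}.$$
If the support of some $w\in T$ met $A$, then (V2) would give $\kappa_i(w)=t$, and there would be an arc from $X$ to $w\notin X\cup Y$. So $B_i\setminus A$ spans $T$. By Lemma 3.1(4), $\rho_i(G_{i,t}\setminus Y_{i,t})\ge\rho_i(T)+|A\setminus Y|$. Therefore
$$q_{i,t}(X\cup Y)\ge q_{i,t}(Y)+|A\setminus Y|\ge q^0_{i,t}(Y)+|A\setminus Y|.\tag{4}$$
As $X$ has no sink, the terms $|A\setminus Y|$ sum over all $i,t$ to at least $|X\setminus Y|$. If $s\notin Y$, then $s$ is counted twice, and the statement follows.

Suppose that $s\in Y$. It suffices to gain one unit in (4) for one pair $i,t$. By Lemma 4.1, $s$ entered some $B_i$ by a pivot $(e,s)$, where $e$ is inactive. Take this $i$ and $t:=\kappa_i(s)$.

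The circuit $S_i^0(s)+s$ contains $e$ and lies in $G^0_{i,t}\subseteq G_{i,t}+e$. Hence $\rho_i(G^0_{i,t})=\rho_i(G_{i,t})$. Since $s\in A\cap Y$, the sets $B_i\setminus A$ and $(A\setminus Y)+e$ are disjoint subsets of $B_i^0=B_i-s+e$. The first spans $T$, and the second lies in $G^0_{i,t}\setminus Y_{i,t}$. Lemma 3.1(4) gives
$$\rho_i(G^0_{i,t}\setminus Y_{i,t})\ge\rho_i(T)+|A\setminus Y|+1.$$
Thus $q_{i,t}(X\cup Y)\ge q^0_{i,t}(Y)+|A\setminus Y|+1$, as required. ∎

For $k\ge1$, let $U_k:=\{e\in K\mid\theta(e)\ge k\}$.

**Lemma 5.3.** *Run Algorithm 1 with Algorithm 2. At the beginning of every iteration, there are sets $Y_0,\dots,Y_\beta$ such that*
$$U_{\alpha+2j}\subseteq Y_j\subseteq K,\qquad\sigma(Y_j)\le\beta-j\qquad(0\le j\le\beta).\tag{5}$$
*Furthermore, whenever Algorithm 2 reports failure, (A2) holds.*

*Proof.* We first show that $Y_0$ exists in every valid configuration. For $k\in[\alpha]$, the set $U_k$ has no sink, and each arc leaving it goes from label $k$ to label $k-1$. Apply Lemma 4.2, counting tails of 1-arcs and heads of 2-arcs:
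$$\sigma(U_k)\le|\{x\in B_1\mid\theta(x)=k\}|+|\{x\in E\setminus B_2\mid\theta(x)=k-1\}|.$$
Both $B_1$ and $E\setminus B_2$ have size at most $R$, so these bounds sum to at most $2R$. Some $k\in[\alpha]$ therefore has $\sigma(U_k)\le\beta$, and we take $Y_0:=U_k$.

For the other sets we use induction on the iterations. Initially, empty sets suffice. Suppose that $Y_0,\dots,Y_\beta$ satisfy (5) at the beginning of an iteration.

**Claim 1.** *Let $0\le j\le\beta$. If all labels in $X$ are at least $\alpha+2j+1$ at some moment during Step 2 of Algorithm 2, then $\sigma(X\cup Y_j)\le\beta-j-1$.*

*Proof.* By (V1), $X$ has no sink. The head of an arc leaving $X$ has label at least $\alpha+2j$. It is not in $X$, so it had this label at the beginning of the iteration and belongs to $Y_j$. Algorithm 2 has made no pivot yet, so Lemma 5.2(2) applies. ∎

If failure is reported, then Claim 1 with $j=\beta$ gives a set of negative slack. By Lemma 4.2, this set contains $s$, contains no sink, and has no leaving arc. This proves (A2).

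Now fix $j\ge1$. We construct the $j$th set for the next iteration.

*Case 1: Augment is not called.* No label changes, and $Y_j$ still works by Lemma 5.2(1).

*Case 2: Augment succeeds.* If no relabeling produces a label of at least $\alpha+2j$, then $Y_j$ again works. Otherwise, let $X'$ be the list just before the last such relabeling. Its minimum label at that moment is at least $\alpha+2j-1$. Claim 1, applied with $j-1$, gives
$$\sigma(X'\cup Y_{j-1})\le\beta-j.$$
An element whose final label is at least $\alpha+2j$ either had such a label at the beginning, and so lies in $Y_{j-1}$, or reached it by a relabeling, and so lies in $X'$. Pivots do not affect slack. Hence $X'\cup Y_{j-1}$ works.

*Case 3: Augment fails.* All relabeled elements lie in the rejected set $Z$, so $Y_j\setminus Z$ has the required inclusions. Let $\sigma'$ be the slack after Step 2(c). That step replaces $G_{i,t}$ by $G_{i,t}\setminus Z_{i,t}$, so the new value of $q_{i,t}(Y_j\setminus Z)$ is $q_{i,t}(Y_j\cup Z)-q_{i,t}(Z)$. Using $\sigma(Z)=-1$ and Lemma 5.2(2) with $X=Z$, we get
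$$\sigma'(Y_j\setminus Z)=\sigma(Y_j\cup Z)-\sigma(Z)\le(\beta-j-1)+1=\beta-j.$$
Thus $Y_j\setminus Z$ works. ∎

**Lemma 5.4.** *Over all calls of Algorithm 2, the number of relabelings, the total final length of the lists $X$, and the number of exchange searches are $O(p\sqrt r)$.*

*Proof.* Only elements of $E_{\rm str}$ become active, each at most once. While an element is active, its label never decreases and stays at most $L$. So there are at most $pL$ relabelings.

In one call, the members of $X$ that are never relabeled have distinct labels, because each appended element has a smaller label than all earlier ones. There are thus at most $L+1$ of them. By Lemma 4.5, the total length of the lists is at most $pL+2p(L+1)$.

Each execution of Step 2(b) of Algorithm 2 takes at most two searches (X1), and it appends or relabels an element. Step 3 takes at most two searches (X2) per element of the path. ∎

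**Theorem 5.5.** *For any two loopless matroids and any two weak orders on $E$, a deterministic algorithm finds a non-uniformly stable set, or reports that none exists, with*
$$O\bigl((m+p\sqrt r)\log m\bigr)$$
*rank queries. In particular, $O(m\sqrt r\log m)$ rank queries suffice for strong stability, and $O(m\log m)$ suffice for super-stability.*

*Proof.* By Lemmas 5.1 and 5.3, Algorithm 2 meets the specification of Augment, so Theorem 4.6 applies. Lemmas 3.3, 4.5, and 5.4 give the number of queries. ∎

A standard fooling-set argument shows that every deterministic algorithm needs at least $m-1$ rank queries in the worst case. Give both sides the same strict order, with best element $z$. For $T\subseteq E-z$, put $\overline T:=(E-z)\setminus T$, and let $\mathbf M(T)$ allow at most one element from $T$ and at most one from $E\setminus T$. For the pair $(\mathbf M(T_1),\mathbf M(T_2))$, the set $\{z\}$ is stable exactly when $T_1\cap T_2=\emptyset$, and it is then the only stable set.

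Suppose that $(\mathbf M(T),\mathbf M(\overline T))$ and $(\mathbf M(T'),\mathbf M(\overline{T'}))$ produce the same answers, where $T\not\subseteq T'$. Then $(\mathbf M(T),\mathbf M(\overline{T'}))$ also produces these answers, and the output $\{z\}$ is wrong for it. So there are $2^{m-1}$ distinct answer sequences. Each query has at most two possible answers on these matroids, which proves the lower bound.

## 6 INDEPENDENCE ORACLES

With independence oracles, the binary search for (X1) in $\mathbf M_1$ or $\mathbf M_2$ is unavailable. We give two substitutes. The first uses exact distances, computed by the amortized breadth-first search of [4, 18].

Every 1-arc has its tail in $B_1$, and every 2-arc has its head in $E\setminus B_2$. Hence a simple path has at most $2R$ arcs. For $u\in K$, let $d(u)$ be the distance from $u$ to the set of sinks, with $d(u):=2R+1$ if no sink is reachable.

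**Algorithm 3:** Augment$(s)$

1. Compute $d$, and set $\theta(u):=d(u)$ for all $u\in K$.
2. If $d(s)=2R+1$, report failure. Otherwise, pivot along a shortest path from $s$ to the set of sinks, and report success.

**Lemma 6.1.** *Algorithm 3 meets the specification of Augment. With it, Algorithm 1 can be implemented with $O(m^2+pr\log r)$ independence queries.*

*Proof.* Labels never exceed $2R+1$, so validity gives $\theta\le d$ at the start of a call. Step 1 therefore only increases labels. It preserves validity, since $d$ vanishes on sinks and $d(u)\le d(v)+1$ for every arc $u\to v$. A shortest path satisfies (P1) and (P2), so Lemma 5.1 proves the first statement.

We compute the layers $Q_k:=\{u\mid d(u)=k\}$ for $k\le2R$ in increasing order. The layer $Q_0$ consists of the sinks. Given $Q_k$, we find the unreached elements having an arc into $Q_k$ as follows.

- *1-arcs.* For each $v\in Q_k\setminus B_1$, repeat (X2) on the unreached elements of $B_1$ of key $\kappa_1(v)$. Each element found costs $O(\log R)$ queries, and one query shows that none is left. This takes $O(p+R\log R)$ queries per call.
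- *2-arcs.* Since $\theta\le d$, it suffices to test the unreached $u\in K\cap B_2$ with $\theta(u)\le k+1$. Let $T$ be the set of elements of $Q_k\setminus B_2$ of key $\kappa_2(u)$. By Lemma 3.1, $u$ has a 2-arc into $Q_k$ exactly when $((E\setminus B_2)\setminus T)+u$ is independent in $\mathbf M_2$. Each $u$ is tested at most $d(u)-\theta(u)+1$ times in the call.

There are at most $2p$ calls, and the total increase of labels is at most $p(2R+1)$. So all calls together take $O(p^2+pR\log R)$ queries. By Lemmas 3.3 and 4.5, the rest of Algorithm 1 takes $O(m^2)$ queries. ∎

The second substitute is better when $r$ is small. It uses the sparsification tree of Eppstein, Galil, Italiano, and Nissenzweig [6].

**Lemma 6.2.** *Algorithm 1 with Algorithm 2 can be implemented with $O((m+p\sqrt r)\,r\log m)$ independence queries.*

*Proof.* There are $O(m+p\sqrt r)$ exchange searches. A search (X2) in $\mathbf N_1$ or (X1) in $\mathbf N_2$ takes $O(\log m)$ independence queries. A search (X2) in $\mathbf N_2$ occurs only in Step 3 of Algorithm 2, for path elements outside $B_2$. Each call has at most $R$ such searches, and each takes at most $|X|$ queries. By Lemma 5.4, they take $O(p\sqrt r\,R)$ queries in total.

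For the searches (X1) in $\mathbf N_1$, we maintain three ordered sets, breaking ties by a fixed order:

- $E$ ordered by $h_1$, for updates and for Algorithm 2;
- the active elements not yet put into $Z$, ordered by $\kappa_1$, for computing $Z$;
- the unmarked fresh elements ordered by $\kappa_1$, for scans.

By (V2), each search from $x\in B_1$ reduces to finding the first element of $W-x$ outside $\mathrm{cl}_1(B_1-x)$, where $W$ is one of these sets. Such an element is not spanned by the earlier elements of $W-x$, so it belongs to the greedy base of $W-x$. Given this base, it can be found with $R$ queries.

For each $W$, take a balanced binary tree with leaf set $E$. Store at each node the greedy base of the members of $W$ below it. This is also the greedy base of the union of the children's bases, so it can be computed from them with $2R$ queries. Inserting, removing, or repositioning one element thus takes $O(R\log m)$ queries. There are $O(m+p\sqrt r)$ such changes, including the temporary removals of $x$. ∎

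**Theorem 6.3.** *For any two loopless matroids and any two weak orders on $E$, a deterministic algorithm finds a non-uniformly stable set, or reports that none exists, with*
$$O\bigl(\min\{m^2+pr\log r,\ (m+p\sqrt r)\,r\log m\}\bigr)$$
*independence queries.*

*Proof.* Use $R=\Theta(r)$ to choose the better of Lemmas 6.1 and 6.2, and apply Theorem 4.6. ∎

In Theorems 5.5 and 6.3, the remaining work consists of sorting and traversing lists and writing down the queried sets. It takes at most $O(m)$ times the stated query bound. Also, each query to $\mathbf M_1$ in this section adds one element to a set known to be independent, so in the setting of Section 2.2 it needs one call to one resident's oracle. Under the convention of [13] that an oracle call takes time $\mathsf{EO}=\Omega(|E|)$, the strongly stable matching problem is therefore solvable in $O(|E|^2\log|E|\cdot\mathsf{EO})$ time, with or without a master list.

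## 7 CONCLUSION

For arbitrary matroids and weak orders, we have shown that strong stability and non-uniform stability can be decided, and a solution found, with $O(m\sqrt r\log m)$ rank queries. For super-stability, $O(m\log m)$ rank queries suffice. Any improvement of the first bound would also improve the bound of [4] for finding a common base. Our bounds for independence oracles are at least quadratic when $r=\Theta(m)$, and we leave open whether a subquadratic bound is possible there.
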